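# A Sharp Threshold for Network Cross-Validation via Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** NETCROP, due to Chakrabarty, Sengupta and Chen, cross-validates network models by training on overlapping subnetworks. It is known not to underestimate the model size when the signal is strong and the average degree is at least logarithmic (stochastic blockmodels) or polynomial (degree corrected blockmodels and random dot product graphs). We determine the dimension it selects for a random dot product graph. Let $D$ and $\Delta$ be the typical and the largest degree of a sparse training subnetwork. A population eigenvalue $\lambda$ of the subnetwork is retained exactly when
$$\lambda^2>\max\{3D,\ \Delta-D\}.$$
The result allows weak signals and subnetworks of vanishing relative size. The constant $3$ needs a balance condition on the variances. For strong signals, the degree requirement $\sqrt n\log^{2+a}n$ is replaced by $\lambda>\sqrt{2\log n/\log\log n}$, and this constant is optimal. The same condition rules out underestimation for both blockmodel versions of NETCROP.

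## 1 Introduction

Fitting a stochastic blockmodel (SBM), a degree corrected blockmodel (DCBM) or a random dot product graph (RDPG) requires a choice of model size. Cross-validation makes this choice by predicting held-out node pairs. Chen and Lei (2018) split the nodes, and Li, Levina and Zhu (2020) sample node pairs. Chakrabarty, Sengupta and Chen (2025), henceforth CSC, proposed NETCROP, which fits each candidate on several overlapping subnetworks and predicts the pairs between them.

CSC prove that the probability of underestimation tends to zero. They require an average degree $\Omega(\log n)$ for SBM, $\omega(n^{2/3})$ for DCBM and $\Omega(\sqrt n\log^{2+a}n)$ for RDPG. All signal eigenvalues must be of the order of the degree, and each subnetwork must contain a fixed fraction of the nodes.

Later results have similar degree requirements. The penalized method of Yang, Chen and Yang (2025) also excludes overestimation, at degree $\Omega(\log n)$ for SBM and $\omega(\sqrt n\log^{1/4}n)$ for DCBM. The fission method of Wang and Wang (2026) excludes underestimation at degree $\omega(\sqrt n)$. Chen, Roch, Rohe and Yu (2021) test cross-validated eigenvalues at polylogarithmic degree. These conditions are sufficient, but they do not say where cross-validation fails, or how small a subsample can be.

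We answer both questions for NETCROP, without changing the algorithm. Our main result, Theorem 4, identifies the selected RDPG dimension on both sides of a threshold, for degrees from far below $\log n$ up to order $n$. Theorem 2 lowers the degree requirement for SBM and DCBM to order $\sqrt{\log n/\log\log n}$.

Both terms of the threshold have antecedents. The factor $3$ is the break-even point for spectral truncation in white noise (Perry, 2009; Gavish and Donoho, 2014), and Perry also related it to cross-validation. It comes from the usual formulas for outlying eigenvalues (Benaych-Georges and Nadakuditi, 2011). The term $\Delta-D$ comes from eigenvalues created by nodes of high degree (Krivelevich and Sudakov, 2003; Benaych-Georges, Bordenave and Knowles, 2019; Alt, Ducatez and Knowles, 2021; Tikhomirov and Youssef, 2021). We use these eigenvalue results as input.

The new work concerns the stitched predictor. NETCROP rotates signal and noise eigenvectors together, and its subnetworks share the noise in their overlap. We show that the rotation still separates the two kinds of eigenvector. We do not need the noise eigenvectors to be delocalized, a property that Taing and Levin (2026) use to study overspecified embeddings.

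Sections 2 and 3 recall the method. Section 4 states the results and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Methodology

The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently for $i<j$. The diagonal of $P$ is given by the model formula.

We write $\mu_k(M)$ for the $k$th largest eigenvalue of $M$, and $\langle x,y\rangle_S=\sum_{i\in S}x_iy_i$. Orders of vectors and matrices refer to the Euclidean and spectral norms. Positive constants $c,C$ may change from line to line. The statement $X_n=\Omega_p(a_n)$ means that for each $\epsilon>0$ there is $c>0$ with $\mathbb P(X_n\ge ca_n)\ge1-\epsilon$ for large $n$.

### 2.1 NETCROP for Cross-Validation

Partition the nodes uniformly at random into an overlap $S_0$ of size $m_0$ and $s\ge2$ parts $S_1,\dots,S_s$ of size $m$. Subnetwork $q$ has node set $S_{0q}=S_0\cup S_q$, of size $N=m_0+m$. Let $A_q$ and $P_q$ be the corresponding submatrices, and let $E_q=A_q-P_q$. Eigenvectors of $A_q$ are chosen as functions of $(S_{0q},A_q)$.

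Each candidate is fitted on the subnetworks and evaluated by
$$L(\hat P)=\sum_{(i,j)\in T}(A_{ij}-\hat P_{ij})^2,\qquad T=\bigcup_{1\le p<q\le s}S_p\times S_q .$$
The candidate with the smallest loss is selected. We treat one split. Our selection results extend to a vote over a fixed number of splits by a union bound.

### 2.2 Scales of a Training Subnetwork

Define
$$\lambda_j=\frac Nn\,\mu_j(P),\qquad D=\frac N{n^2}\sum_{i,j}P_{ij}(1-P_{ij}),$$
and let $\Delta>D$ solve $\Delta\log(\Delta/D)-\Delta+D=\log N$. For a sparse homogeneous network, $D$ and $\Delta$ approximate the mean and the maximum degree of a subnetwork. Put
$$\tau=\sqrt{\max\{3D,\Delta-D\}},\qquad t=\sqrt{\max\{D,\Delta-D\}},\qquad h_N=\sqrt{\frac{2\log N}{\log\log N}}.$$

We always have $\tau^2\asymp\Delta$. If $D=o(\log N)$, then $\tau^2\sim\Delta\sim\log N/\log(D^{-1}\log N)$. Also, $\tau^2/D$ is nonincreasing in $D$. Hence
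$$\tau\sim h_N\ \text{ if } D\asymp h_N,\qquad \tau=o(D)\ \text{ if } D/h_N\to\infty. \tag{1}$$

## 3 NETCROP for Model Selection

### 3.1 Blockmodels

For a candidate $\tilde K\le K_{\max}$, take the leading $\tilde K$ eigenvectors of each $A_q$, ordered by eigenvalue or by absolute eigenvalue.

- For SBM, cluster their rows by $\tilde K$-means and set $\hat\psi_i=1$.
- For DCBM, cluster the normalized nonzero rows by $\tilde K$-medians and let $\hat\psi_i$ be the norm of row $i$.

Any clustering within a fixed factor of the optimum is allowed. Permute the labels $\hat g_i$ of each subnetwork to agree best with subnetwork 1 on $S_0$. Then set
$$\hat B_{q,kl}=\frac{\sum A_{ij}}{\sum\hat\psi_i\hat\psi_j},\qquad \hat B=\frac1s\sum_q\hat B_q,\qquad \hat P^{(\tilde K)}_{ij}=\hat\psi_i\hat\psi_j\hat B_{\hat g_i\hat g_j}.$$
The sums in $\hat B_{q,kl}$ run over $i\ne j$ in $S_{0q}$ with labels $k,l$. A ratio with zero denominator is set to zero. These are the estimators analysed by CSC.

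### 3.2 RDPG

Let $\hat u_{q,k}$ be the eigenvector belonging to $\mu_k(A_q)$. Let $\hat X_q$ have columns $|\mu_k(A_q)|^{1/2}\hat u_{q,k}$ for $k\le d_{\max}$. Set $W_1=I$, and for $q\ge2$ choose an orthogonal $W_q$ minimizing $\|(\hat X_qW_q)_{S_0\cdot}-(\hat X_1)_{S_0\cdot}\|_F$.

The prediction $\hat P^{(j)}$ on $S_p\times S_q$ consists of inner products of rows of $\hat X_pW_p$ and $\hat X_qW_q$, using their first $j$ columns. This is Algorithm 3 of CSC.

## 4 Theoretical Results

The numbers $K\le K_{\max}$ and $d\le d_{\max}$ are fixed.

**Assumption 1.** $N\to\infty$ and $m_0\asymp m$. For some $\rho=\rho_n$ with $N\rho\to\infty$, all entries satisfy $c\rho\le P_{ij}\le\min\{C\rho,1-c\}$.

Thus $D\asymp N\rho$. The bound $1-c$ is automatic when $\rho\to0$. The designs recommended by CSC satisfy Assumption 1, and so do designs with $s\to\infty$ and $N=o(n)$.

### 4.1 Theory for SBM and DCBM

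**Assumption 2.** $P_{ij}=\rho\psi_i\psi_jB_{0,g_ig_j}$, where $B_0$ is a fixed positive definite $K\times K$ matrix with positive entries. Each community has at least $cn$ nodes, and $c\le\psi_i\le1$, with $\psi_i\equiv1$ for SBM. The number $s$ is fixed, and
$$\liminf_{n\to\infty}\lambda_K/h_N>1 .$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$L(\hat P^{(\tilde K)})-L(P)=\begin{cases}\Omega_p(D^2),&\tilde K<K,\\ O_p(D),&\tilde K=K,\ \text{SBM},\\ O_p(D^{3/2}),&\tilde K=K,\ \text{DCBM}.\end{cases}$$

**Theorem 2.** *Under the same assumptions, $\mathbb P(\hat K<K)\to0$ for both models.*

Here $\lambda_K\asymp n\rho$. So the degree requirements $\Omega(\log n)$ and $\omega(n^{2/3})$ in Theorems 1–4 of CSC both fall to order $\sqrt{\log n/\log\log n}$. Their DCBM bound at $\tilde K=K$ is $O_p(n\sqrt D)$ in our notation.

### 4.2 Theory for RDPG

**Assumption 3.** $P$ is positive semidefinite of rank $d$. Its unit eigenvectors $u_1,\dots,u_d$ have entries $O(n^{-1/2})$.

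Unlike CSC, we do not require the eigenvalues to be of a common order. Define
$$r=\#\{j:\lambda_j^2>\max(3D,\Delta-D)\}.$$

**Assumption 4.** We have $r\ge1$, and every $\lambda_j/\tau$ is bounded away from $1$. Whenever $2D<\Delta<4D$, so is every $\lambda_j^2/(\Delta-D)$. In addition, at least one of the following holds.

- (a) $D=o(\log N)$.
- (b) $D/\log N\to\infty$, and the ratio of the largest to the smallest row sum $\sum_jP_{ij}(1-P_{ij})$ tends to $1$.
- (c) $\max P_{ij}/\min P_{ij}\to1$.
- (d) Each $\lambda_j/\tau$ tends to $0$ or to $\infty$.

Condition (c) is the usual weak-signal setting and allows any diverging degree. Conditions (a) and (d) allow any heterogeneity permitted by Assumption 1.

**Theorem 3.** *Under Assumptions 1, 3 and 4,*
$$L(\hat P^{(r)})-L(P)=O_p(s^2\tau^2),\qquad L(\hat P^{(j)})-L(\hat P^{(r)})=\Omega_p(s^2\tau^2)\quad(j\ne r). \tag{2}$$
*Moreover, if $2\le j\le d$, $\lambda_j=O(\tau)$ and $\liminf\lambda_j/t>1$, then*
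$$L(\hat P^{(j-1)})-L(\hat P^{(j)})=\frac{|T|}{N^2}\left\{\Big(\lambda_j+\frac D{\lambda_j}\Big)\Big(\lambda_j-\frac{3D}{\lambda_j}\Big)+o_p(\tau^2)\right\}. \tag{3}$$

**Theorem 4.** *Under the same assumptions, $\mathbb P(\hat d=r)\to1$. In particular, NETCROP is consistent if $\liminf\lambda_d/\tau>1$. It underestimates $d$ with probability tending to one if $\limsup\lambda_d/\tau<1$.*

For the strong signals considered by CSC, no balance condition is needed.

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold and $\lambda_d\asymp N\rho$.*

1. *If $\liminf\lambda_d/h_N>1$, then $\mathbb P(\hat d=d)\to1$.*
2. *If $\lambda_j/h_N\to\theta_j\ne1$ for all $j$, and $\theta_1>1>\theta_d$, then $\hat d=\#\{j:\theta_j>1\}<d$ with probability tending to one.*

Theorem 6 of CSC gives only $\mathbb P(\hat d<d)\to0$, and needs degree $\sqrt n\log^{2+a}n$. In that range, the first bound in (2) is smaller than the bound in their Theorem 5 by a factor $\sqrt N\log^2N$. Positive definite blockmodels are RDPGs of rank $K$, so Corollary 1 also yields a consistent estimate of $K$.

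The threshold depends on the subnetwork size rather than on $n$. For a dense network with strong signals, subnetworks of any diverging size suffice.

As a weak-signal example, take two equal communities with edge probabilities $\alpha/n>\beta/n$, where $\alpha\sim\beta$ and $\alpha=o(n)$. Under our assumptions, NETCROP finds the second dimension exactly when
$$\frac Nn\cdot\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}>\max\Big\{3,\ \frac\Delta D-1\Big\}.$$
The two terms cross at $D=\log N/(4\log4-3)\approx0.393\log N$. Above this degree, an informative eigenvector can be discarded because its noise outweighs its signal. Below it, eigenvectors of high-degree nodes displace the informative one from the embedding.

## 5 Discussion

The threshold is a property of NETCROP and is not an information-theoretic limit. Non-backtracking methods detect communities down to the Kesten–Stigum bound $(\alpha-\beta)^2>2(\alpha+\beta)$ (Bordenave, Lelarge and Massoulié, 2018). Theorem 4 separates three costs relative to that bound: subsampling, using the embedding without shrinkage, and keeping nodes of high degree.

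Several questions remain. We prove necessity for the RDPG algorithm only, and Theorem 2 is one-sided. We have not determined the constant for $\lambda_j\asymp\sqrt D$ outside conditions (a)–(c). Growing candidate sets and the case $r=0$ are also not covered.

## References

- Alt, J., Ducatez, R. and Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49.
- Benaych-Georges, F., Bordenave, C. and Knowles, A. (2019). Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.* 47.
- Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs. *Ann. Probab.* 46.
- Chakrabarty, S., Sengupta, S. and Chen, Y. (2025). Network cross-validation and model selection via subsampling. arXiv:2504.06903.
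- Chen, F., Roch, S., Rohe, K. and Yu, S. (2021). Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.
- Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *JASA* 113.
- Gavish, M. and Donoho, D. L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inform. Theory* 60.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12.
- Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.
- Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika* 107.
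- Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- Perry, P. O. (2009). *Cross-validation for unsupervised learning*. PhD thesis, Stanford University.
- Seginer, Y. (2000). The expected norm of random matrices. *Combin. Probab. Comput.* 9.
- Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
- Tikhomirov, K. and Youssef, P. (2021). Outliers in spectrum of sparse Wigner matrices. *Random Structures Algorithms* 58.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Wang, Z. and Wang, J. (2026). Fission cross-validation for binary networks. arXiv:2612.01092.
- Yang, B., Chen, Y. and Yang, Y. (2025, revised 2026). Penalized network cross-validation for nested models by edge-sampling. arXiv:2506.14244.

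# Appendix

It suffices to prove each claim along a further subsequence of an arbitrary subsequence. We pass to subsequences freely.

## A Auxiliary Results

The first lemma collects published spectral estimates.

**Lemma S1.** *Let Assumption 1 hold and fix $k$.*

1. *$\mathbb P(\|E_q\|>C\tau+x)\le Ce^{-cx^2}$ for $x\ge0$.*
2. *Under (a), (b) or (c), both $\mu_k(E_q)$ and $\|E_q\|$ equal $(1+o_p(1))(t+D/t)$.*
3. *$\mu_k(E_q)\ge c\tau$ with probability tending to one.*

*Proof.* Condition on the split. The diagonal of $E_q$ has norm at most one and may be ignored.

(1) Seginer (2000) bounds the expected norm of a matrix with i.i.d. centred entries by a constant times its expected largest row or column norm. Apply symmetrization and contraction. For a graph with independent edges of probability at most $p$, the centred adjacency matrix then has expected norm at most $C(\mathbb E\,\mathrm{maxdeg}\,G(N,p))^{1/2}$. Here this is $O(\sqrt\Delta)$, by the Chernoff bound. Talagrand's inequality for convex Lipschitz functions gives the tail.

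(2) Under (a), Benaych-Georges, Bordenave and Knowles (2019) show that the extreme eigenvalues at both ends are, to first order, plus or minus the square roots of the largest degrees. Those degrees are $(1+o_p(1))\Delta$, by comparison with $G(N,c\rho)$ and $G(N,C\rho)$.

Under (b), Hoeffding's inequality shows that the variance row sums of the subnetwork are uniformly $(1+o_p(1))D$. Latała, van Handel and Youssef (2018) then give $\|E_q\|\le(2+o_p(1))\sqrt D$. The semicircle law gives the matching lower bound for $\mu_k$.

Under (c), only $D\asymp\log N$ remains. For $G(N,D/N)$ the assertion is due to Alt, Ducatez and Knowles (2021); see also Tikhomirov and Youssef (2021). Couple $A_q$ to this graph edge by edge. The added edges and the removed edges each form a graph with independent edges of probability $o(D/N)$. By the bound in (1), their centred adjacency matrices have norm $o_p(\sqrt D)$.

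(3) By (2) we may assume $D\ge c\log N$. With probability tending to one, $\|E_q\|_F^2\ge cND$ and $\|E_q\|\le C\sqrt D$. Hence $\sum_k|\mu_k(E_q)|\ge cN\sqrt D$. The trace is $O(D)$, so a positive fraction of the eigenvalues exceed $c\sqrt D$. ∎

**Lemma S2.** *For a prediction computed from the training subnetworks, put $\mathcal R=\sum_T(\hat P_{ij}-P_{ij})^2$. Then $L(\hat P)-L(P)=\mathcal R+O_p(\sqrt{\mathcal R})$.*

*Proof.* The remainder is $-2\sum_T(A_{ij}-P_{ij})(\hat P_{ij}-P_{ij})$. Given the split and the training data, it has mean zero and variance at most $\mathcal R$. ∎

**Lemma S3.** *If the vectors $x,y$ are determined by $(S_{0q},A_q)$, and $S\in\{S_0,S_q\}$, then*
$$\langle x,y\rangle_S=\frac{|S|}N\langle x,y\rangle_{S_{0q}}+O_p(\|x\|\,\|y\|_\infty).$$

*Proof.* Given the subnetwork, $S$ is a uniform subset of $S_{0q}$. The conditional variance is at most $\sum x_i^2y_i^2$. ∎

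The next inequality comes from the argument of Tu et al. (2016).

**Lemma S4.** *If $X^\top Y$ is symmetric positive semidefinite, as it is after Procrustes alignment, then $\|(Y-X)X^\top\|_F\le2\|YY^\top-XX^\top\|_F$.*

*Proof.* Put $F=Y-X$ and $G=F^\top F$. Since $X^\top F$ is symmetric, expansion gives
$$\|YY^\top-XX^\top\|_F^2=\|\sqrt2X^\top F+G\|_F^2+(4-2\sqrt2)\operatorname{tr}(X^\top YG)+(2\sqrt2-2)\|FX^\top\|_F^2 .$$
All three terms are nonnegative. ∎

## B Proof of Theorems 1 and 2

**Case 1 ($\tilde K<K$).** On $S_1\times S_2$ the prediction has rank at most $\tilde K$. With probability tending to one, every part contains at least $cN$ nodes of each community. The $K$th singular value of $P_{S_1S_2}$ is then at least $cD$. By the Eckart–Young theorem $\mathcal R\ge cD^2$, and Lemma S2 applies.

**Case 2 ($\tilde K=K$).** The nonzero eigenvalues of $P_q$ are $(1+o_p(1))\lambda_j\asymp D$. By (1) and Lemma S1, $\|E_q\|\le(1-c)\lambda_K$ with probability tending to one. All eigenvalues of $A_q$ after the $K$th have modulus at most $\|E_q\|$.

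Let $u$ be a unit eigenvector of $P_q$ with nonzero eigenvalue $\mu$. A second moment calculation gives $\|(A_q-\mu)u\|=\|E_qu\|=O_p(\sqrt D)$. Since $\mu-\|E_q\|\ge cD$, the component of $u$ outside the top $K$ eigenvectors $\hat U$ is $O_p(D^{-1/2})$. The top $K$ eigenvalues are also at least $(1-o_p(1))\lambda_K$, so the two orderings select the same eigenvectors. Thus, for an orthogonal $O$,
$$\|\hat U-UO\|_F=O_p(D^{-1/2}),\qquad U_{i\cdot}=\psi_ie_{g_i}^\top\Big(\sum_{j\in S_{0q}:\,g_j=g_i}\psi_j^2\Big)^{-1/2}. \tag{S1}$$

We bound the clustering error as in Lei and Rinaldo (2015). For SBM, approximate optimality and (S1) show that the squared distances from the assigned centres to the rows of $UO$ sum to $O_p(1/D)$. These rows take $K$ values, separated by $c/\sqrt N$, each taken at least $cN$ times. So each value has its own centre within $o_p(N^{-1/2})$, and $O_p(N/D)$ nodes are mislabelled.

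For DCBM, $\hat U$ has $O_p(N/D)$ zero rows. Normalization multiplies the other row errors by at most $C\sqrt N$, so these errors sum to $O_p(N/\sqrt D)$. The same argument gives $O_p(N/\sqrt D)$ mislabelled nodes.

Write $\epsilon=D^{-1}$ for SBM and $\epsilon=D^{-1/2}$ for DCBM. Since $\epsilon\to0$, matching on $S_0$ aligns all the labels correctly with probability tending to one.

For DCBM, multiply $\hat\psi_i$ by $\omega_{\hat g_i}$, where $\omega_k^2=(N/n)\sum_{g_j=k}\psi_j^2$. This leaves the predictions unchanged. In either model put $\hat\xi_i=\hat\psi_ie_{\hat g_i}$ and $\xi_i=\psi_ie_{g_i}$. Uniformly in $i\in S_{0q}$,
$$\|\hat\xi_i-\xi_i\|\le C\sqrt N\|(\hat U-UO)_{i\cdot}\|+C\,\mathbf 1(\hat g_i\ne g_i)+O_p(N^{-1/2}).$$
Hence
$$\sum_i\|\hat\xi_i-\xi_i\|^2=O_p(N\epsilon),\qquad\sum_i\|\hat\xi_i-\xi_i\|=O_p(ND^{-1/2}). \tag{S2}$$

Let $1_k$ and $\hat1_k$ indicate the true and the estimated community $k$ in $S_{0q}$, and put $a_k=\psi^\top1_k$. By (S2), the denominator of $\hat B_{q,kl}$ is $a_ka_l(1+O_p(D^{-1/2}))$. For the numerator, $\hat1_k^\top P_q\hat1_l=\rho B_{0,kl}a_ka_l(1+O_p(\epsilon))$, while
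$$|\hat1_k^\top E_q\hat1_l|\le\sqrt N(\|E_q1_k\|+\|E_q1_l\|)+\|E_q\|\,\|\hat1_k-1_k\|\,\|\hat1_l-1_l\|=O_p(N\sqrt D).$$
Therefore $\hat B=\rho B_0+O_p(\rho D^{-1/2})$.

Since $\hat P_{ij}=\hat\xi_i^\top\hat B\hat\xi_j$, (S2) gives $\mathcal R=O_p(D^2\epsilon)$. Lemma S2 completes the proof of Theorem 1. Theorem 2 follows because $D\to\infty$. ∎

## C Proof of Theorems 3 and 4

Pass to a subsequence on which
$$m_0/N\to\kappa\in(0,1),\qquad D/\tau^2\to b,\qquad t/\tau\to\theta_*,\qquad\lambda_j/\tau\to\theta_j\in[0,\infty].$$
Then $\theta_*\ge\sqrt b$, $\theta_*>0$ and $\max(3b,\theta_*^2)=1$. Assumption 4 gives $\theta_j\ne1$, and also $\theta_j\ne\theta_*$ if $\theta_*>\sqrt b$. Let
$$r_0=\#\{j:\theta_j=\infty\}\ \le\ r\ \le\ r_1=\#\{j:\theta_j>\theta_*\}.$$

We are in one of three regimes:

- *sparse:* $b=0$, which is equivalent to (a);
- *balanced:* $b>0$, and (b) or (c) holds;
- *separated:* $b>0$ and (d) holds, so that $r_0=r_1$.

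Put $f_j=\sqrt{n/N}\,u_j$. Then $P=\sum_j\lambda_jf_jf_j^\top$ and $\|f_j\|_\infty=O(N^{-1/2})$. Vectors are restricted to the relevant node set without change of notation.

Let $\mathcal G_q$ be the event that $\|E_q\|\le C\tau$ and that, for $S\in\{S_0,S_q\}$, $j,k\le d$ and $l\le d_{\max}$,
$$\Big|\langle f_j,f_k\rangle_S-\frac{|S|}N\delta_{jk}\Big|\le N^{-1/4},\qquad\Big|\langle f_j,\hat u_{q,l}\rangle_S-\frac{|S|}N\langle f_j,\hat u_{q,l}\rangle_{S_{0q}}\Big|\le N^{-1/4}.$$
Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963). Together with Lemma S1 and $\tau^2=O(N)$, it gives
$$\mathbb P(\mathcal G_q^c)\le Ce^{-c\tau^2}+Ce^{-cN^{1/4}}=O(\tau^{-8}). \tag{S3}$$
The subnetworks are exchangeable, so all estimates below are uniform in their indices.

### C.1 Stitching the Strong Components

Set $\Gamma=\operatorname{diag}(\sqrt{\lambda_j})_{j\le r_0}$ and $X=(f_1,\dots,f_{r_0})\Gamma$. These are empty if $r_0=0$. Write $\hat X_q=[Y_q,\sqrt\tau Z_q]$, where $Y_q$ has $r_0$ columns.

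On $\mathcal G_q$ we have $A_q=XX^\top+O(\tau)$. Let $Q$ and $\hat Q$ project onto the orthogonal complements of the columns of $X$ and $Y_q$. The Weyl and Davis–Kahan inequalities give $\|\hat Q-Q\|=o(1)$, $\|A_q\hat Q\|=O(\tau)$ and $\|Z_q\|=O(1)$. Since $A_q\hat Q=QA_q\hat Q+o(\tau)$ and $QX=0$,
$$\tilde A_q:=\frac{A_q\hat Q}\tau=Q\Big(\frac{E_q}\tau+\sum_{j>r_0}\theta_jf_jf_j^\top\Big)Q+o(1). \tag{S4}$$
By the definition of $\mathcal G_q$, the columns of $Z_q$ are asymptotically orthogonal to $f_1,\dots,f_{r_0}$ on both $S_0$ and $S_q$.

Next, $Y_qY_q^\top=XX^\top+O(\tau)$. Rotate the columns of $Y_q$ to align it with $X$. This does not change the predictions of dimension $j\ge r_0$. Lemma S4 gives
$$Y_q=X+F_q,\qquad\|F_q\Gamma\|=O(\tau),\qquad\|F_q\|=o(\sqrt\tau).$$

**Lemma S5.** *On $\mathcal G_1\cap\mathcal G_q$,*
$$\hat X_qW_q=[X+F_q',\ \sqrt\tau(Z_qW_q^\circ+o(1))],\qquad\|F_q'\Gamma\|=O(\tau).$$
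*Here $W_q^\circ$ is orthogonal and, up to $o(1)$, minimizes $\|Z_qW-Z_1\|_F^2$ on $S_0$ over orthogonal $W$.*

*Proof.* Work on $S_0$ and split an orthogonal $W$ into blocks after coordinate $r_0$. Let $\Pi$ project onto the columns of $X$. Uniformly in $W$,
$$\hat X_qW-\hat X_1=X[W_{11}-I,W_{12}]+\sqrt\tau(I-\Pi)\big(Z_q[W_{21},W_{22}]-[0,Z_1]\big)+o(\sqrt\tau).$$
The two displayed terms are orthogonal, and $X^\top X\asymp\Gamma^2$.

Take $W=W_q$. Comparison with the identity shows that $G=\hat X_qW-\hat X_1$ is $O(\sqrt\tau)$. Hence $[W_{11}-I,W_{12}]=o(1)$, and $W=\operatorname{diag}(I,W_q^\circ)+o(1)$ for an orthogonal $W_q^\circ$. It follows that
$$\|G\|_F^2=\|X[W_{11}-I,W_{12}]\|_F^2+\tau\|Z_qW_q^\circ-Z_1\|_F^2+o(\tau).$$
Comparison with all matrices $\operatorname{diag}(I,W')$ proves the near optimality of $W_q^\circ$ and the first of the bounds
$$\|\Gamma[W_{11}-I,W_{12}]\|=o(\sqrt\tau),\qquad\|(W_{11}-I)\Gamma\|+\|W_{21}\Gamma\|=o(\sqrt\tau). \tag{S5}$$
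The second follows by exchanging the subnetworks, since $W^\top$ aligns $\hat X_1$ with $\hat X_q$. The first bound gives the stated form of the last columns.

For the first $r_0$ columns we have
$$F_q'=X(W_{11}-I)+F_qW_{11}+\sqrt\tau Z_qW_{21}.$$
By (S5), $F_q'\Gamma=X(W_{11}-I)\Gamma+O(\tau)$ on all of $S_{0q}$.

On $S_0$, both $\hat X_q\hat X_q^\top$ and $\hat X_1\hat X_1^\top$ equal $XX^\top+O(\tau)$. So Lemma S4 gives $G\hat X_1^\top=O(\tau)$. Multiply on the right by $(f_1,\dots,f_{r_0})$. As $Y_1^\top(f_1,\dots,f_{r_0})=\Gamma(\kappa I+o(1))$, this yields $(F_q'-F_1)\Gamma=O(\tau)$ on $S_0$. Hence $\Gamma(W_{11}-I)\Gamma=O(\tau)$, and so $F_q'\Gamma=O(\tau)$ on $S_{0q}$. ∎

Let $\mathcal R_{pq}(j)$ be the squared Frobenius error of $\hat P^{(j)}$ on $S_p\times S_q$. For $j\ge r_0$, let $\Pi_j$ keep the first $j-r_0$ coordinates. On $\mathcal G_1\cap\mathcal G_p\cap\mathcal G_q$, Lemma S5 gives $\hat P^{(j)}-P=R_{pq}+\tau M_j+o(\tau)$ on this block, where
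$$R_{pq}=XF_q'^\top+F_p'X^\top,\qquad M_j=Z_pW_p^\circ\Pi_jW_q^{\circ\top}Z_q^\top-\sum_{k>r_0}\theta_kf_kf_k^\top .$$
Here $R_{pq}=O(\tau)$ and $M_j=O(1)$. Multiplying $M_j$ on either side by one of $f_1,\dots,f_{r_0}$ gives $o(1)$. Therefore
$$\mathcal R_{pq}(j)=\|R_{pq}\|_F^2+\tau^2\|M_j\|_F^2+o(\tau^2)=O(\tau^2), \tag{S6}$$
and the first term does not depend on $j$.

### C.2 Noise Shared by Two Subnetworks

In the balanced regime we use sums over self-avoiding paths, a device familiar from Massoulié (2014). Put $H_{ik}=(A_{ik}-P_{ik})/\sqrt D$ for $i\ne k$, and $H_{ii}=0$. Define $w^q_{j,-1}=0$, $w^q_{j,0}=f_j$ and
$$w^q_{j,\ell}(i)=\sum H_{ii_1}H_{i_1i_2}\cdots H_{i_{\ell-1}i_\ell}f_j(i_\ell),$$
where the sum is over paths of distinct nodes $i,i_1,\dots,i_\ell$ in $S_{0q}$.

**Lemma S6.** *In the balanced regime, the following hold for fixed indices.*

1. *$\langle w^q_{j,\ell},w^q_{k,\ell'}\rangle_{S_{0q}}=\delta_{jk}\delta_{\ell\ell'}+o_p(1)$, and $\|w^q_{j,\ell}\|_\infty=o_p(1)$.*
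2. *$D^{-1/2}E_qw^q_{j,\ell}=w^q_{j,\ell+1}+w^q_{j,\ell-1}+o_p(1)$.*
3. *If $p\ne q$ and the unit vector $v$ is determined by subnetwork $q$, then*
$$\langle v,w^p_{j,\ell}\rangle_{S_0}=\kappa^{\ell+1}\langle v,w^q_{j,\ell}\rangle_{S_{0q}}+o_p(1).$$

*Proof.* Condition on the split. For $a\ge2$ we have $\mathbb E|H_{ik}|^a\le CN^{-1}D^{1-a/2}$. A product of entries has mean zero if some edge occurs only once. A connected pattern on $h$ nodes has at least $h-1$ distinct edges, and $O(N^{h-1})$ labellings once its root is fixed. So the absolute expectations, summed over these labellings, total $O(1)$. They total $o(1)$ if the pattern has a cycle or an edge of multiplicity at least three. In particular, $\mathbb E\,w^q_{j,\ell}(i)^4=O(N^{-2})$, which gives the sup-norm bound.

(1) In the variance of the inner product, only connected unions of four paths contribute. The four factors $f$ contribute $O(N^{-2})$, so the variance is $O(1/N)$.

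In the mean, only identical paths contribute. Write $\sigma_{ik}=NP_{ik}(1-P_{ik})/D$. With $S=S_{0q}$, the mean is
$$\delta_{\ell\ell'}\,N^{-\ell-1}\sum_{i_0,\dots,i_\ell\in S\text{ distinct}}\sigma_{i_0i_1}\cdots\sigma_{i_{\ell-1}i_\ell}\;n\,u_j(i_\ell)u_k(i_\ell). \tag{S7}$$
The summand is bounded and $S$ is a uniform sample. The row averages of $\sigma$ are uniformly $1+o(1)$. Averaging successively over $i_0,\dots,i_\ell$, the law of large numbers for such sample averages shows that (S7) equals $\delta_{\ell\ell'}\delta_{jk}(|S|/N)^{\ell+1}+o(1)$ in $L^2$.

(2) In $\sum_kH_{ik}w^q_{j,\ell}(k)$, the paths that avoid $i$ give $w^q_{j,\ell+1}(i)$. The paths that reach $i$ after two or more steps create a cycle. The paths that reach $i$ at their first step give $w^q_{j,\ell-1}(i)\sum_kH_{ik}^2$, minus the terms in which $k$ lies on the remaining path. Each subtracted term has a cycle or an edge of multiplicity three.

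By the counting above, the exceptional terms have total second moment $o(1/N)$ in each coordinate. Also, $\sum_kH_{ik}^2\to1$ in $L^4$, on average over $i$ and the split. The Cauchy–Schwarz inequality and the fourth moment bound prove (2).

(3) Let $y=1_{S_0}w^p_{j,\ell}-\kappa^{\ell+1}w^q_{j,\ell}$, a vector on $S_{0q}$. Given $(S_{0q},A_q)$, resample the rest of the split and all remaining edges. This gives a conditionally independent copy $y'$, with overlap $S_0'$.

The calculation in (1) applies to each of the four inner products in $\langle y,y'\rangle$. The common paths lie in $S_0\cap S_0'$, $S_0$, $S_0'$ and $S_{0q}$ respectively. The relative sizes of these sets tend to $\kappa^2,\kappa,\kappa$ and $1$. Thus, in $L^2$,
$$\langle y,y'\rangle\to\kappa^{2\ell+2}-2\kappa^{2\ell+2}+\kappa^{2\ell+2}=0 .$$
With $\Xi=\mathbb E(yy^\top\mid S_{0q},A_q)$, we conclude that
$$\mathbb E\langle v,y\rangle^2\le\mathbb E\|\Xi\|_F\le(\mathbb E\langle y,y'\rangle^2)^{1/2}\to0.\qquad∎$$

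### C.3 The Remaining Columns

For $r_0<j\le r_1$ put $z_j=\theta_j+b/\theta_j$. In the sparse regime let $x_j^q=f_j$. In the balanced regime let
$$x^q_j=\sqrt{1-b/\theta_j^2}\ \sum_{\ell=0}^{\ell_n}(\sqrt b/\theta_j)^\ell w^q_{j,\ell},$$
where $\ell_n\to\infty$ so slowly that the accumulated errors from Lemma S6 vanish. Write $x^q=(x_j^q)_j$ and $z=\operatorname{diag}(z_j)$. In the separated regime both are empty.

**Lemma S7.** *Let $V_q$ consist of the last $d_{\max}-r_1$ columns of $Z_q$.*

1. *$Z_q=[x^qz^{1/2}O_q,\ V_q]+o_p(1)$ for an orthogonal $O_q$ that commutes with $z$.*
2. *On $S_q$, the columns of $V_q$ are asymptotically orthogonal to each $x^q_j$ and to each $\theta_kf_k$ with $k>r_0$. On $S_0$, they are asymptotically orthogonal to each $x_j^p$ with $p\neq q$.*
3. *With probability tending to one, all singular values of $(V_q)_{S_q\cdot}$ are at least $c$.*

*Proof.* Parts 1 and 2 are trivial in the separated regime, so consider the other two. Along a subsequence, we may treat the countably many $o_p(1)$ terms above as almost surely $o(1)$.

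Put $z_*=\theta_*+b/\theta_*$. Since $A_q\succeq E_q$, Lemma S1 gives $\mu_k(A_q)/\tau\ge z_*-o(1)$ for every fixed $k$.

In the balanced regime, (S4) and Lemma S6 give, for $j>r_0$,
$$\tilde A_qw^q_{j,\ell}=\sqrt b\,(w^q_{j,\ell+1}+w^q_{j,\ell-1})+\theta_j\mathbf 1(\ell=0)f_j+o(1). \tag{S8}$$
In the sparse regime $\|E_qf_j\|=O_p(\sqrt D)=o_p(\tau)$, so $\tilde A_qf_j=\theta_jf_j+o(1)$. In both regimes the $x^q_j$ are asymptotically orthonormal, and $\tilde A_qx^q_j=z_jx^q_j+o(1)$ with $z_j>z_*$.

Take $\hat u_{q,k}$ with $r_0<k\le d_{\max}+1$. Consider any joint limit point $\zeta\ge z_*$ of $\mu_k(A_q)/\tau$ and $c_\ell$ of $\langle\hat u_{q,k},w^q_{j,\ell}\rangle$. In the balanced regime, $(c_\ell)$ is square summable by Bessel's inequality, and (S8) gives
$$\zeta c_0=\theta_jc_0+\sqrt b\,c_1,\qquad \zeta c_\ell=\sqrt b\,(c_{\ell+1}+c_{\ell-1})\quad(\ell\ge1).$$
A nonzero square summable solution must be $c_\ell=c_0(\sqrt b/\theta_j)^\ell$, with $\theta_j>\sqrt b$ and $\zeta=\theta_j+b/\theta_j$. As $\zeta\ge z_*$, Assumption 4 then forces $j\le r_1$. In the sparse regime we use only $\ell=0$, and $(\zeta-\theta_j)c_0=0$ gives the same conclusion.

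We have shown the following.

> (∗) If a unit vector in the span of $\hat u_{q,r_0+1},\dots,\hat u_{q,d_{\max}+1}$ is asymptotically orthogonal to $x^q$, then it is asymptotically orthogonal to every $f_j$ with $j>r_0$. In the balanced regime it is also asymptotically orthogonal to every $w^q_{j,\ell}$ with $j>r_0$.

By (S4) and Lemma S1, such a vector has Rayleigh quotient at most $z_*+o(1)$ for $\tilde A_q$. The span of $\hat u_{q,r_0+1},\dots,\hat u_{q,r_1+1}$ contains such a vector, so $\mu_{r_1+1}(A_q)/\tau\le z_*+o(1)$. The approximate eigenvectors $x^q_j$ therefore asymptotically span $\hat u_{q,r_0+1},\dots,\hat u_{q,r_1}$. This proves part 1. Part 2 follows from (∗), Lemma S3 and Lemma S6(3).

For part 3, in any regime, let $\bar V$ be $V_q$ with its columns normalized. The column norms of $V_q$ are bounded below, by Lemma S1(3). By that lemma, (S4) and (∗), every unit vector $v$ in the range of $\bar V$ satisfies $v^\top E_qv\ge c\tau$. In the separated regime (∗) is not needed, since the finite $\theta_j$ vanish.

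Let $J$ index the rows of $\bar V$ of norm greater than $\tau^{-1/4}$. Then $|J|\le d_{\max}\sqrt\tau$, and
$$c\tau\le v^\top E_qv\le|J|+3\|E_q\|\,\|v_{J^c}\| .$$
So $\|v_{J^c}\|\ge c$ for all such $v$. Apply Lemma S3 to the columns of $\bar V$ with the rows in $J$ set to zero. Their Gram matrix on $S_q$ is $1-\kappa$ times their full Gram matrix, up to $o_p(1)$. This proves part 3. ∎

### C.4 Comparison of the Losses

**Case 1 ($j\ge r_0$).** By Lemma S6, or by $\mathcal G_q$ in the sparse regime, for $q\ne1$,
$$\langle x^q_k,x^1_l\rangle_{S_0}=\delta_{kl}\,\kappa\,\frac{1-b/\theta_k^2}{1-\kappa b/\theta_k^2}+o_p(1).$$
By Lemma S7, the matrix $Z_q^\top Z_1$ on $S_0$ is therefore asymptotically block diagonal. Its first block is $O_q^\top C_0O_1$, where $C_0$ is a fixed positive diagonal matrix.

The matrix $W_q^\circ$ nearly maximizes $\operatorname{tr}(W^\top Z_q^\top Z_1)$, and its diagonal blocks are contractions. So its first block is $O_q^\top O_1+o_p(1)$. Consequently, for some orthogonal $O_q'$,
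$$Z_qW_q^\circ=[x^qz^{1/2}O_1,\ V_qO_q']+o_p(1).$$

Lemmas S3 and S6 also give
$$\langle x^q_k,x^q_l\rangle_{S_q}=(1-\kappa)\delta_{kl}+o_p(1),\qquad\langle x^q_k,f_l\rangle_{S_q}=(1-\kappa)\sqrt{1-b/\theta_k^2}\,\delta_{kl}+o_p(1).$$
Expand $\|M_j\|_F^2$, using Lemma S7(2) and the fact that $O_1$ commutes with $z$. Since $z_k^2-2z_k(\theta_k-b/\theta_k)=-z_k(\theta_k-3b/\theta_k)$, we obtain
$$\|M_j\|_F^2=(1-\kappa)^2\Big\{\sum_{k>r_0}\theta_k^2-\sum_{r_0<k\le\min(j,r_1)}z_k\Big(\theta_k-\frac{3b}{\theta_k}\Big)\Big\}+\eta_j+o_p(1). \tag{S9}$$
Here $\eta_j$ is the squared Frobenius norm of the contribution from $V_p$ and $V_q$. It is zero for $j\le r_1$. For $j>r_1$, it is at least $c$ with probability tending to one, by Lemma S7(3).

For $r_0<k\le r$ we have $\theta_k^2>1\ge3b$, so including $k$ strictly lowers (S9). For $r<k\le r_1$ we have $\theta_*<\theta_k<1$. This forces $3b=1$, so including $k$ strictly raises (S9). By (S6), for $j\ne r$,
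$$\mathbb P\{\mathcal R_{pq}(j)-\mathcal R_{pq}(r)\ge c\tau^2\}\to1. \tag{S10}$$

**Case 2 ($j<r_0$).** On $\mathcal G_p\cap\mathcal G_q$, the Eckart–Young theorem gives $\mathcal R_{pq}(j)\ge c\lambda_{r_0}^2$. Since $\lambda_{r_0}/\tau\to\infty$, (S10) holds again.

**Summing over the blocks.** The number $s$ may diverge, so we must control the exceptional subnetworks. We always have
$$\mathcal R_{pq}(j)\le C(D^2+\|E_p\|^2+\|E_q\|^2),$$
and the right side has second moment $O(\tau^8)$. By (S3) and the Cauchy–Schwarz inequality, its expectation outside $\mathcal G_1\cap\mathcal G_p\cap\mathcal G_q$ is $O(1)$. With (S6), this shows that $\mathcal R_{pq}(j)/\tau^2$ is uniformly integrable for $j\ge r_0$.

Put $\mathcal R(j)=\sum_{p<q}\mathcal R_{pq}(j)$. Then $\mathcal R(r)=O_p(s^2\tau^2)$. By (S10) and uniform integrability,
$$\mathbb E\big(c-\{\mathcal R_{pq}(j)-\mathcal R_{pq}(r)\}/\tau^2\big)_+\to0$$
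uniformly in $p,q$. Markov's inequality gives $\mathcal R(j)-\mathcal R(r)\ge\frac c2\binom s2\tau^2$ with probability tending to one.

The remainders in Lemma S2 are $O_p(s\tau+\sqrt{\mathcal R(j)-\mathcal R(r)})$, which is of smaller order than this gap. This proves (2), and Theorem 4 follows.

In (3) we have $r_0<j\le r_1$. Subtract (S9) at $j$ from (S9) at $j-1$ and average over the blocks, again using uniform integrability and Lemma S2. Since $|T|/N^2\sim\binom s2(1-\kappa)^2$, this gives (3). ∎

**Proof of Corollary 1.** All the $\lambda_j$ are of order $D$. In part 1, pass to a subsequence on which either $D\asymp h_N$ or $D/h_N\to\infty$. By (1), in the first case (a) holds and $\tau\sim h_N$. In the second case every $\lambda_j/\tau\to\infty$, so (d) holds. In both cases Assumption 4 holds with $r=d$. In part 2 we have $D\asymp h_N$, so (a) holds and $r=\#\{j:\theta_j>1\}$ for large $n$. Apply Theorem 4. ∎
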